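# One Rational Guy on a Lattice: Long Memory and the Spread of Risk Dominant Conventions

Claude

*Autonomous unpublished manuscript*

Players on a lattice meet their neighbors at random and best respond to the last $k$ actions they have personally seen. There are no mutations, and one player is rational. On every lattice, in any dimension and with any finite translation invariant neighborhood, he can convert the whole population to the risk dominant equilibrium of a 2×2 coordination game, provided that the mixed equilibrium is more than a constant times $k^{-1/2}$ away from one half. He succeeds with probability one, and the new convention spreads at linear speed. If it is also efficient, the patience he needs is independent of the population size. Under the same condition on memory, dislodging the risk dominant convention takes time exponential in the diameter of the population. These results extend to $p$-dominant sets, $p<1/2$, of finite symmetric games. On a line with unequal meeting rates, by contrast, one player can impose a risk dominated convention. *Journal of Economic Literature* Classification Number: C7.

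## 1. INTRODUCTION

Can one person change the conventions of a large society merely by the way he behaves toward the people he meets? Ellison (1997) put this question in a model in which myopic players learn from their own encounters and a single rational player lives among them. He showed that the rational player can move the population from a risk dominated equilibrium to a risk dominant one, and that he will try to do so if the move is profitable and he is patient enough.

That result does not show that one player matters in a *large* society. Its proof waits for a favorable sequence of matches in the whole population, and under uniform matching a player with a fixed discount factor gives up once the population is large. Nor does it single out risk dominance when memory is finite: the rational player can then install an equilibrium even if its action is a best response only when expected almost two thirds of the time. Ellison's simulations of fictitious play on a circle suggested that local interaction might remove the dependence on population size.

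There is a known obstacle. Morris (2000) showed that when players best respond to the current play of all their neighbors, risk dominance is generally too weak to spread an action from a finite group. With nearest neighbor interaction in $d$ dimensions, the action must be a best response to a fraction $1/(2d)$ of the neighbors.

This paper shows that learning from personal experience removes the obstacle on every lattice. If memory is finite but long enough, one player can spread a risk dominant convention through a population of any size, with probability one and at linear speed. In fact a campaign of fixed length succeeds with high probability, and a rational player with a fixed discount factor near one will undertake it when the convention is efficient. Conversely, his influence on a population that already follows the risk dominant convention stays near him for an exponentially long time. With memory $k$, the boundary between the two cases lies within $O(k^{-1/2})$ of risk dominance, whatever the dimension and the neighborhood. A final example shows that some restriction on the network is needed.

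Earlier selection theorems for local interaction introduce the new action all over the population. They do so through mutations (Ellison, 1993, 2000; Lee *et al.*, 2003), logit errors (Blume, 1993; Montanari and Saberi, 2010; Young, 2011), or random initial conditions (Lee and Valentinyi, 2000).[1] Here it enters through one player, and everyone else always best responds. The only randomness is in who meets whom, and that randomness can erode a group of innovators far more often than it enlarges the group. The proof must show that the group grows anyway.[2]

---

[1] Sandholm (2001) and Oyama *et al.* (2015) obtain selection from sampling alone in a continuum population. With samples of size $k$ their condition is $1/k$-dominance or an iterated version of it, which becomes more demanding as $k$ grows. Pęski (2021) obtains a form of risk dominance from payoff shocks on networks with large neighborhoods.

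[2] The closest mathematical antecedents I know are Toom's (1980) stability theorem and Chen's (1992, 1994) work on growth models with sexual reproduction. Building a crystal by induction on the dimension of its faces is an idea from bootstrap percolation and metastability (Schonmann, 1992; Cerf and Manzo, 2013), and is related to Ellison's (2000) step-by-step evolution. I use the Lipschitz surfaces of Dirr *et al.* (2010), placed in space-time as in Gracar and Stauffer (2019), and a block construction in the tradition of Bramson and Durrett (1988).

## 2. MODEL

Let $V$ be a finite set of nonzero vectors that generates $\mathbb Z^d$ and never contains both $v$ and $-v$. The players are the $N=n^d$ points of the torus $(\mathbb Z/n\mathbb Z)^d$, where $n>2\max_{v\in V}|v|$. I also allow $n=\infty$, meaning $\mathbb Z^d$ itself. Write $|x|$ for the Euclidean distance from $x$ to $0$.

The neighbors of $x$ are the players $x\pm v$, $v\in V$. Each pair $\{x,x+v\}$ meets at the times of an independent Poisson process of rate $w_v>0$, where $2\sum_v w_v=1$. Each player thus has one meeting per period on average. The circle with twenty neighbors in Ellison's Table V is the case $d=1$, $V=\{1,\dots,10\}$.

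At a meeting the two players play a finite symmetric game with payoff function $g$. Every player other than $0$ is a *learner*. She remembers the actions of her last $k$ opponents and chooses a best response to their empirical distribution. Initial memories and tie breaking are arbitrary unless otherwise stated. A learner *follows* a set of actions $S$ at time $t$ if all her best responses at that time lie in $S$.

Player $0$ is rational and has discount factor $\delta=e^{-\lambda}$. If his meetings occur at times $t_i$ and yield payoffs $g_i$, he receives $\lambda E\sum_i\delta^{t_i}g_i$. He observes only his own meetings.

A nonempty set $S$ is *$p$-dominant* if every best response to a distribution with mass at least $p$ on $S$ lies in $S$ (see Morris *et al.*, 1995; Tercieux, 2006). The main assumption is

$$S\text{ is }p\text{-dominant},\qquad 0<p<\tfrac12,\qquad k\left(\tfrac12-p\right)^2\ge K. \tag{1}$$

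The constant $K$ is chosen in the Appendix and depends only on $V$.

The leading case is a 2×2 coordination game with strict equilibria $(A,A)$ and $(B,B)$, paying $a$ and $b$, where $a>b$. Let $\mu$ be the probability of $A$ in the mixed equilibrium, so that $A$ is risk dominant if $\mu<1/2$ and $B$ is if $\mu>1/2$. Condition (1) holds for the risk dominant action, with a suitable $p$, whenever $k(\frac12-\mu)^2>K$.

## 3. GROWTH AND EROSION: A SIMPLE EXAMPLE

This section is informal. Take the square lattice with four equally likely neighbors, let $\mu=0.4$, and suppose that a large square of players uses $A$. An outsider next to the square has one $A$ neighbor in four, and an insider at a corner has two. If players responded to these proportions, nothing would ever change.

With finite memory, the outsider will occasionally have met her one $A$ neighbor in 40 percent of her recent encounters, and she will switch. Her neighbors along the side of the square then have two $A$ neighbors in four, so a new row can fill in. But the insider at the corner will occasionally have seen too little of $A$, and she will switch as well. The first event has probability roughly $e^{-0.054k}$ and the second roughly $e^{-0.020k}$. A given corner is lost far more often than a given outsider is won.

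The square grows nevertheless, because its losses are repaired. A lost corner still has half of her neighbors in the square and soon returns, whereas a completed row is as secure as the rest of the square.

On a general lattice the square is replaced by a *zonotope*, a sum of segments parallel to the vectors in $V$. Each player in a large zonotope has at least one member of every pair $x\pm v$ inside it, and therefore meets insiders at least half of the time. A new face no longer fills in automatically. It must be built from pieces of lower dimension, each of which has to survive erosion while it waits for the next rare event.

## 4. A CONVERSION THEOREM AND SOME CONVERSES

### 4.1. *A Conversion Theorem*

In Propositions 1 and 2, $C$ and $c$ are positive constants that depend only on $V$, $w$ and $k$. In particular they do not depend on the population size.

PROPOSITION 1. *Assume (1). For each $n\le\infty$ there is a random time $\tau$, determined by the meetings, such that*

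$$\operatorname{Prob}\{\tau>t\}\le Ce^{-c\sqrt t}$$

*and the following holds. If the rational player always chooses actions in $S$, then, whatever the initial memories, every learner $x$ follows $S$ at all times after $\tau+C|x|$.*

The proof is in the Appendix.

*Remarks.* (1) A finite population is converted in expected time $O(N^{1/d})$. This order cannot be improved in general, because influence travels along sequences of meetings at bounded speed.

(2) The rational player needs no information about the lattice or about anyone's memory.

(3) In a finite population the result can be iterated. Let $S_0\supset S_1\supset\dots\supset S_j$, where $S_0$ contains all actions and $p,k$ satisfy the inequalities in (1). Suppose that every best response to a distribution on $S_{i-1}$ with mass at least $p$ on $S_i$ lies in $S_i$. By playing in $S_j$, the rational player brings everyone into $S_j$ in expected time $O(N^{1/d})$. Indeed, once all learners follow $S_i$ for good, all memories lie in $S_i$ after a further expected time $O(\log N)$, and the proposition applies again to the restricted game.

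### 4.2. *Limits on Manipulation*

The next result says that the conversion is very hard to undo. It also shows that the rational player need not keep up his efforts.

PROPOSITION 2. *Assume (1). Let the rational player use any strategy, and let $R,t,T\ge1$.*

1. *If all entries of the initial memories lie in $S$, then the probability that some learner with $|x|\ge R$ does not follow $S$ at time $t$ is at most*
$$C\left(e^{-cR}+te^{-cn}\right).$$

2. *For arbitrary initial memories, the probability that he plays only in $S$ during $[0,T]$, and yet some learner with $R\le|x|\le c(t-T)$ does not follow $S$ at time $t$, is at most*
$$C\left(e^{-c\sqrt T}+e^{-cR}+te^{-cn}\right).$$

This proof is also in the Appendix. For a 2×2 game that starts at $B$, the two propositions locate the boundary of the rational player's power. If $\mu<\frac12-\sqrt{K/k}$, he converts everyone in time proportional to $n$. If $\mu>\frac12+\sqrt{K/k}$, the expected number of learners playing $A$ stays bounded for a time exponential in $n$, and forever if $n=\infty$.

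For campaigns of fixed length there is a converse that needs no condition on memory.

PROPOSITION 3. *Consider a 2×2 coordination game with $\mu>1/2$ and any $k$. Suppose that ties are always broken in favor of the same action and that initial memories contain only $B$. Let player $0$ act as he likes until a fixed time $T$ and behave as a learner afterward. The probability that all memories ever come to contain only $A$ tends to zero as $N\to\infty$.*

*Proof.* A learner plays $A$ only if more than half of her memory is $A$. Compare two populations of learners that have the same meetings, and suppose that no slot in any player's memory contains $A$ in both. Then no player chooses $A$ in both, so the property persists. At most one of the two populations can be absorbed at $A$.

Fix $j$ and choose $j$ players whose mutual distances tend to infinity with $N$. Using the same meetings, run $j$ copies of the model, with a different one of these players conducting the campaign in each. With probability tending to one, the sets of players they can influence by time $T$ are disjoint. In that case at most one campaign succeeds. By translation invariance, each has success probability at most $1/j+o(1)$. Since $j$ is arbitrary, the result follows. QED

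### 4.3. *Patience and Population Size*

The rational player cares only about his neighbors, but in pursuing his own interest he changes the whole society.

PROPOSITION 4. *Assume (1) for $S=\{A\}$, and suppose that $a=g(A,A)$ exceeds every other entry of $g$. There is a constant $C$, independent of $N$, $\delta$ and the initial memories, such that for $\delta\ge1/2$:*

1. *Always playing $A$ yields at least $a-C(1-\delta)$.*

2. *If the rational player uses a strategy at least as good as this one, in particular an optimal one, then the expected fraction of learners following $A$ at time $CN^{1/d}$ has lower limit at least $1-C\sqrt{1-\delta}$ as $N\to\infty$.*

*Proof.* If he always plays $A$, he receives $a$ at every meeting after $\tau+C$. By the tail bound on $\tau$ and the Cauchy–Schwarz inequality, the expected number of earlier meetings is bounded. As $\lambda\le2(1-\delta)$, this gives part 1.

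Each use of another action costs him at least a fixed amount relative to $a$. Under a strategy as in part 2, the expected number of such uses before time $1/\lambda$ is therefore bounded. Put $T=\lambda^{-1/2}$. The interval $[0,1/\lambda]$ contains at least $T/2$ nonoverlapping intervals of length $T$. On one of them he plays only $A$ with probability at least $1-C/T$.

Apply part 2 of Proposition 2 from the start of that interval, with $R=\sqrt n$ and $t$ equal to a large multiple of $n$ less the starting time. Except with probability $C/T+Ce^{-c\sqrt T}+o(1)$, all learners at distance at least $\sqrt n$ follow $A$. QED

In the 2×2 game with everyone initially at $B$, myopic play yields $b<a$. So if $\mu<\frac12-\sqrt{K/k}$, there is a single discount factor below one above which myopia is suboptimal at every population size.

## 5. A NETWORK THAT SPREADS A RISK DOMINATED CONVENTION

In Morris's model no risk dominated action is contagious on any network of bounded degree. One might expect the converses above to be equally general. They are not.

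Place players $0,1,\dots,N$ on a line, where $N=JL$. Let $\{i,i+1\}$ meet at Poisson rate $\theta^{\,i\bmod L}$, with $\theta=1+\eta$. The rates rise slowly for $L$ steps and then drop. Player 1 meets the rational player less than half of the time, so if she responded to expected frequencies he could not convert even her to a risk dominated action.

PROPOSITION 5. *There are $\eta>0$, $L$ and $k_0$ such that the following holds on this line for every $k\ge k_0$ and every 2×2 coordination game with $\mu\le\frac12+\eta$. If player $0$ always plays $A$, then from any initial memories all learners come to follow $A$ permanently in expected time $O(N)$.*

The idea is that carrying a convention up a slope of $L$ steps requires an event of log probability about $-\eta^2Lk$, while carrying one back across a drop requires about $-\eta Lk$. The mechanism resembles the ratchet of Büttiker (1987).

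*Proof.* Call a learner *converted* if more than $(\frac12+\eta)k$ of her entries are $A$. She then plays $A$, and she remains converted as long as she sees only $A$. Call player $jL$, $j\ge1$, *gate* $j$. Let $Y$ be the largest $j\ge0$ such that players $1,\dots,jL$ are converted and each of gates $1,\dots,j$ remembers at most $k/6$ plays of $B$.

Divide time into epochs, each made of $L$ stages, with stage $i$ lasting $2k\theta^{1-i}$. I will take $\eta$ small, then $L$ large, then $k$ large.

*Retreats.* A gate *fails* in an epoch if she has fewer than $k$ meetings in it, or if some run of at most $k$ consecutive meetings in it includes more than $k/6$ with her right neighbor. Suppose that gate $j\le Y$ does not fail. By induction over the meetings, she never remembers more than $k/3$ plays of $B$, and everyone to her left stays converted. The epoch thus ends with $Y\ge j$.

A gate's number of meetings is Poisson, with mean between $2k\theta^{L-1}$ and $Ck$, where $C$ depends on $\eta$ and $L$. Each meeting is with her right neighbor with probability at most $\theta^{1-L}$. She therefore fails with probability at most

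$$2^ke^{-k\theta^{L-1}}+Ck\,2^k\theta^{-(L-1)k/6}\le e^{-\eta Lk/10}=:q_-.$$

Different gates fail independently, so the expected size of a fall in $Y$ is at most $2q_-$.

*Advances.* Suppose that $Y=j<J$. For $1\le i\le L$, let $e_i$ be the link between $jL+i-1$ and $jL+i$. Put $\zeta=(1+4\eta)/(1-4\eta)$. Consider an altered law under which, during stage $i$, the links $e_{i-1},e_i,e_{i+1}$ have rates $\zeta\theta^{i-1},\theta^{i-1},\theta^{i-1}/\zeta$. Only links among $e_1,\dots,e_L$ are altered.

Under this law, a meeting of player $jL+i$ during stages $i$ and $i+1$ is with her left neighbor with probability at least $\frac12+2\eta$. By Hoeffding's inequality and a union bound, the following event has altered probability at least $1/2$:

- Each player $jL+i$ has at least $k$ meetings in stage $i$.
- Every run of $k$ of her meetings within stages $i$ and $i+1$ of this epoch includes more than $(\frac12+\eta)k$ with her left neighbor.
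- Gate $j+1$ does not fail, and neither does gate $j$ if $j\ge1$.

On this event player $jL+i$ is converted by the end of stage $i$ and stays converted during stage $i+1$, after which both her neighbors play $A$. The epoch ends with $Y\ge j+1$.

Each stage alters at most two Poisson means of order $k$, by a factor $1+O(\eta)$. The relative entropy of the altered law is thus at most $C_0\eta^2Lk$, for an absolute constant $C_0$. By the entropy inequality, the event has true probability at least

$$q_+:=\tfrac14e^{-2C_0\eta^2Lk}.$$

Take $\eta<1/(40C_0)$. For large $k$ we have $q_+\ge4q_-$, so $Y$ has drift at least $q_+/2$ per epoch until it reaches $J$. This takes at most $2J/q_+$ epochs in expectation, and everyone plays $A$ from then on. QED

## 6. CONCLUSION

On a lattice, the accidents of personal experience can do the work usually assigned to mutations. One player suffices to introduce a risk dominant convention, and chance in the order of meetings carries it past the points at which deterministic best responses would stop. A large population then gives no protection against manipulation. Section 5 shows that the direction of change depends on the network as well as on the game.

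Three limitations should be noted. The conversion theorem does not cover short memories, or games within $O(k^{-1/2})$ of the boundary. It does not cover unbounded memory, which is the rule used in Ellison's simulations on the circle. Finally, although its constants are independent of the population size, those supplied by the proof are very large, and I make no claim that conversion is quick in calendar time.

## APPENDIX

### A.1. *Defects*

Assume (1) with $K\ge1$, and put $m=\lceil pk\rceil$. Then $k/2-m\ge k(\frac12-p)/2$. From now on time is measured in *rounds* of $4k$ periods. A learner's memory at time $t$ is the one she would bring to a meeting at $t$. The Poisson processes are also defined at negative times, where they have no effect on play.

A point $(x,t)$ is a *defect* if $x$ is a learner whose memory at $t$ has fewer than $m$ entries in $S$. The point $(0,t)$ is a *lapse* if the rational player uses an action outside $S$ at $t$.

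The only feature of behavior that I use is that a learner who is not a defect plays in $S$. A *play* is any assignment of initial memories and actions with this feature. The events constructed below depend on the meetings alone, and their conclusions hold for all plays at once.

Let $\rho=3\max_{v\in V}|v|$. The distance between $(x,t)$ and $(x',t')$ is $\max(|x-x'|,|t-t'|)$. A *chain* is a finite sequence of points with consecutive distances at most $\rho$.

A point $(x,t)$ is *regular* if $x$ has at least $k$ meetings in $[t-1,t)$ and, for every choice of signs $\sigma\in\{\pm1\}^V$, at least $m$ of her last $k$ meetings were with members of $\{x+\sigma_vv:v\in V\}$.

The integers $C_1,C_2,C_3$ depend only on $V$. Other constants $C,c$ may depend on $V,w,k$ and may change from line to line. In local constructions I assume that $n$ is large enough to identify the region concerned with part of $\mathbb Z^d$.

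LEMMA 1. (a) *Every defect is joined to time $0$ or to a lapse by a chain of defects with nonincreasing times.*

(b) *If $(x,t)$ is a regular defect and $t\ge1$, there are $v\in V$ and meeting times $s_+,s_-\in[t-1,t)$ of $x$ such that each of $(x+v,s_+)$ and $(x-v,s_-)$ is a defect or a lapse.*

(c) *A given player is irregular at some time in a given round with probability at most $50\cdot2^{|V|}/K$.*

*Proof.* (a) A learner becomes a defect only on seeing an action outside $S$. Follow her back to that meeting, pass to her opponent, and repeat. This terminates almost surely, because the expected number of backward sequences of $j$ linked meetings from a given player within $s$ rounds is

$$(4ks)^j/j!. \tag{2}$$

(b) Otherwise, for each $v$, one of the players $x\pm v$ used only $S$ against $x$ during $[t-1,t)$. Regularity then gives $x$ at least $m$ entries in $S$.

(c) Consider the given round and the one before it. By Chebyshev's inequality, each of these four half rounds contains between $k$ and $3k$ of her meetings, except with total probability $8/k\le2/K$. For fixed $\sigma$, her opponents belong to $\{x+\sigma_vv\}$ independently with probability $1/2$. By Kolmogorov's inequality, the centered count stays below $(k/2-m)/2$ in absolute value for $12k$ meetings, except with probability

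$$\frac{12k}{(k/2-m)^2}\le\frac{48}{K}.$$

Every run of $k$ meetings then has count at least $m$. Sum over $\sigma$. QED

Call a learner *convinced* if her whole memory lies in $S$. As long as he has no lapse, the rational player also counts as convinced.

LEMMA 2. *Let $\Lambda$ be a set of $M\ge2$ players, connected under the neighbor relation, in which some disjoint pairs of neighbors are designated. There is an event of probability at least $e^{-CM^2}$, determined by the meetings involving $\Lambda$ in a given round, with the following property. Suppose that there is no lapse in $\Lambda$ during the round, and that either $0\in\Lambda$ or some designated pair begins the round without a defect. Then all of $\Lambda$ ends the round convinced.*

*Proof.* Let two neighbors meet $2k$ times without interruption. If neither is a defect, both keep playing in $S$ and both end up convinced. The same happens if one is convinced and the other is arbitrary. Since $k-m\ge m$, the first plays in $S$ at the first $m$ meetings, and afterward neither is a defect.

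List the designated pairs, followed by the successive links of a walk that goes twice around a spanning tree of $\Lambda$. The list has at most $5M$ items. Divide the round into equal slots, one for each item. Require that the listed pair meet exactly $2k$ times in its slot and that members of $\Lambda$ have no other meetings. This has probability at least $(c/M)^{10kM}e^{-4kM}\ge e^{-CM^2}$.

Someone is convinced when the walk begins. The first circuit reaches that player, and each player visited afterward becomes convinced. QED

### A.2. *Tracing Defects Back in Time*

The next lemma and its proof are essentially those of Dirr *et al.* (2010).

LEMMA 3. *Take a countable graph of degree at most $\Delta$. Let each site $(u,h)$, with $u$ a vertex and $h\in\{0,1,\dots\}$, be good or bad. Suppose that any $j$ given sites are all bad with probability at most $\epsilon^j$, where $\epsilon\le1/(8(\Delta+1)^2)$.*

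*Then almost surely there is an integer function $F\ge0$, differing by at most one at adjacent vertices, such that every $(u,F(u))$ is good. For $h\ge1$, $\operatorname{Prob}\{F(u)\ge h\}\le2^{-h}$. Moreover, $\{F(u)=0\}$ is obtained by removing a set of probability at most $2^{-h}$ from an event that depends only on sites within distance $h$ of $u$ and of height at most $h$.*

*Proof.* Consider paths that start at height zero and make two kinds of step. A path may go up from a bad site $(u,h)$ to $(u,h+1)$. It may go down from any site $(u,h)$ with $h\ge1$ to $(u',h-1)$, where $u'$ is adjacent to $u$. Let $F(u)$ be the greatest height that can be reached over $u$. If $F$ is finite, then $(u,F(u))$ is good and $F(u')\ge F(u)-1$.

It suffices to consider self-avoiding paths. There are at most $i(\Delta+1)^{2i}$ candidates that end over $u$ at positive height and have $i$ upward steps. Each is available with probability at most $\epsilon^i$. Hence such a path with $i\ge h$ exists with probability at most $\sum_{i\ge h}i8^{-i}\le2^{-h}$. Paths with $i<h$ involve only the sites named in the statement. QED

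A *scale* is a power of two $r\ge\rho$. An *$r$-chain* is a chain of defects with diameter in $[r,2r]$, and its *date* is its latest time. Every chain of defects of diameter at least $r$ has an initial segment that is an $r$-chain.

A sign vector $\sigma$ is an *orientation* if some linear form is positive on all the vectors $\sigma_vv$. Let $\mathcal C_\sigma$ be the cone of their nonnegative combinations.

LEMMA 4. *If $K$ is large enough, depending only on $V$, there is $C_1$ with the following property. For each player $x$, integer $s$ and scale $r$, there is an event $E(x,s,r)$ of probability at least $1-Ce^{-cr}$, determined by the meetings within $C_1r$ of $x$ during $[s-C_1r,s]$, on which the following holds.*

*Let $\Gamma$ be an $r$-chain with latest point $(x,t)$, where $s-1<t\le s$, and let $\sigma$ be an orientation. Then some point of $\Gamma$, with position $y$, begins a chain whose times lie in $[t-C_1r,t]$ and whose positions lie in $y+\mathcal C_\sigma$, within $C_1r$ of $x$, such that one of the following is true.*

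(i) *Its last point is a lapse or a defect before time $1$, and its other points are defects.*

(ii) *It consists of defects and contains a $2r$-chain that lies before time $t-1$, has all its positions at distance at least $50r$ from $x$, and has all its positions in $y+\sigma_vv+\mathcal C_\sigma$ for one fixed $v$.*

*Proof.* There are finitely many orientations, so fix one and rename $\sigma_vv$ as $v$. Choose $d+1$ linearly independent forms

$$\phi_i(y,t)=\ell_i\cdot y+\alpha_it,\qquad \ell_i\cdot v\ge3\ \text{ for all }v\in V,\qquad 1\le\alpha_i\le2.$$

This is possible because the set of such forms has nonempty interior. In Step 1, and in the choice of $Q$ in Step 2, all constants depend only on $V$.

*Step 1: following a surface.* Let $\psi=\phi_i-f$, where $f$ has a small Lipschitz constant $\kappa\le1/\rho$. Let $D$ bound the change in any such $\psi$ over distance $\rho$, and put

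$$W=D+\Big(1+\max_i|\ell_i|\Big)\sum_v|v|.$$

Suppose that points with $|\psi|\le W$ are regular, and start at a defect with $|\psi|\le D$.

At each defect, Lemma 1(b) offers a vector $v$ and lets us step back in time with displacement either $v$ or $-v$. If $\psi<0$, choose $v$, and call the step an *advance*. If $\psi\ge0$, call the step a *wait*. Among the waits at which a given $v$ is offered, choose $v,-v,v,-v,\dots$ in turn. Stop if (i) occurs.

The total displacement $\xi$ always lies in $\mathcal C_\sigma$. After an advance along $v$ it remains in $v+\mathcal C_\sigma$.

An advance changes $\psi$ by at least $3-2-\kappa\rho\ge0$ and leaves $\psi<D$. A wait leaves $\psi\ge-D$. A run of waits changes the position by at most $\sum_v|v|$ and moves back in time, so, as $\alpha_i\ge\kappa$, it raises $\psi$ by at most $(1+|\ell_i|)\sum_v|v|$. Thus $|\psi|\le W$ throughout, and the construction can continue.

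After going back $h$ rounds we have

$$|\xi|\le\rho\,\ell_i\cdot\xi,\qquad |\ell_i\cdot\xi-\alpha_ih|\le2W+\kappa(|\xi|+h).$$

For small $\kappa$ it follows that $c'h-C'\le|\xi|\le C'h+C'$, with $c'>0$. A bounded region contains finitely many meetings, so $h$ eventually exceeds any given value unless (i) occurs. Stop when $h$ first exceeds $C''r$. If $C''$ is large, the part with $h\ge C''r/2$ has diameter at least $2r$ and satisfies $|\xi|>52r+\sum_v|v|$. In particular it comes after an advance. If the starting point belongs to $\Gamma$, this gives (ii).

Choose $C_1$ so that any such chain from $\Gamma$ lies in

$$\Omega=\{(y,t'):|y-x|\le(C_1-1)r,\ \ s-(C_1-1)r\le t'\le s\}.$$

Regularity is then needed only in $\Omega$.

*Step 2: finding surfaces.* Fix $i$, a level $\beta\in W\mathbb Z$ and a large constant $Q$. Write $\phi_{-i}$ for the vector of the other $d$ forms. For $u\in\mathbb Z^d$, call $(u,h)$ bad if some irregular point of $\Omega$ satisfies

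$$\|\phi_{-i}-QWu\|_\infty\le QW,\qquad|\phi_i-\beta-Wh|\le2W.$$

Each site involves a bounded number of players and rounds, and shares meetings with a bounded number of other sites. These bounds depend only on $V$ and $Q$. Any finite set of sites therefore contains a fixed fraction that are mutually independent. By Lemma 1(c), if $K$ is large, Lemma 3 applies to $\mathbb Z^d$ with adjacency in the sup norm.

Extend the resulting $F$ to a nonnegative function on $\mathbb R^d$ that is 1-Lipschitz in that norm, and set

$$f=\beta+WF\big(\phi_{-i}/(QW)\big).$$

Choose $Q$, before $K$, so that $f$ is $\kappa$-Lipschitz. Every point of $\Omega$ with $|\phi_i-f|\le W$ is then regular.

Since the forms are independent, some $\phi_i$ varies by at least $c_1r$ along any $r$-chain, where $c_1>0$. Let $\Omega'$ be the set of points within $3r$ of $(x,s)$. Let $E(x,s,r)$ require that $f\le\beta+c_1r/2$ on $\Omega'$, for every orientation, every $i$, and every level $\beta$ within $W$ of $\phi_i(\Omega')$. By Lemma 3, this fails with probability at most $Cr^{d+1}2^{-cr}$.

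On this event, choose $i$ as above and take $\beta$ between $\min_\Gamma\phi_i$ and $\min_\Gamma\phi_i+W$. For large $r$, the function $\psi$ is nonpositive at one point of $\Gamma$ and nonnegative at another. So $|\psi|\le D$ somewhere on $\Gamma$, and Step 1 applies. For the remaining small scales, take the event to be empty and enlarge $C$. QED

This fixes $K$.

### A.3. *Zonotopes*

A *zonotope* with integer *sides* $(L_v)$ is a set

$$P=y+\sum_{v\in V}[0,L_v]\,v,\qquad y\in\mathbb Z^d.$$

Its two *trimmings* in direction $v$ are obtained by replacing $[0,L_v]$ with $[1,L_v]$ or with $[0,L_v-1]$. By considering lines parallel to $v$, one sees that they equal $P\cap(P+v)$ and $P\cap(P-v)$.

A set $P$ is *$r$-clean* on a time interval $I$ if no $r$-chain with positions in $P$ has its date in $I$. It is *calm at scale $r$* on $I$ if $E(x,s,r)$ holds whenever $x\in P$ and $[s-C_1r,s]\subset I$. Calmness depends only on meetings during $I$. Both properties pass to subsets of $P$.

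LEMMA 5. *There is $C_2\ge5$ such that the following holds. Let $P$ have sides at least $C_2r-1$. Let $I=[t,t']$ have integer endpoints, with $t\ge1$, and suppose that there is no lapse in $P$ during $I$.*

(a) *If both trimmings of $P$ in some direction are $r$-clean on $I$, so is $P$.*

(b) *If $P$ is calm at scale $r$ on $I$ and $r$-clean on $[t,t+C_1r]$, it is $r$-clean on $I$.*

(c) *If $P$ is $r$-clean on $I$ and calm there at all scales from $r'$ to $r$, it is $r'$-clean on $[t+2C_1r,t']$.*

(d) *If $P$ is calm at scale $r$ on $I$, and in every direction one trimming is $r$-clean on $I$, then $P$ is $r$-clean on $[t+C_1r,t']$.*

*Proof.* Fix $x\in P$, and let $\mathcal B$ be the ball of radius $(C_1+1)r$ around it. I first show that some orientation $\sigma$ satisfies

$$(y+\mathcal C_\sigma)\cap\mathcal B\subset P\quad\text{for all }y\in P. \tag{3}$$

The polytope $P$ is an intersection of half spaces whose outer unit normals belong to a finite set determined by $V$. Call a normal *near* if its half space does not contain $\mathcal B$.

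Suppose that two near normals had $\nu\cdot v>0>\nu'\cdot v$. The chord of $P$ through $x$ parallel to $v$ would then have length at most $r$ times a constant depending on $V$. But this chord has length at least $L_v|v|$, so for large $C_2$ that is impossible.

Now take a small generic perturbation $\ell$ of minus the sum of the near normals, and let $\sigma_v$ be the sign of $\ell\cdot v$. Then $\nu\cdot\sigma_vv\le0$ for every near $\nu$ and every $v$, which proves (3).

Consider an $r$-chain in $P$ with latest point $(x,t_0)$. By (3) it lies in $P\cap(P-\sigma_vv)$ for every $v$. This proves (a).

Suppose also that $t+C_1r\le t_0\le t'$ and that $P$ is calm. The chain of Lemma 4 stays in $P$ by (3), so alternative (i) is impossible. Hence $P$ contains a $2r$-chain with times in $[t_0-C_1r,t_0-1]$.

For (b), repeat this at scale $r$ until the date falls in $[t,t+C_1r]$. For (c), apply it at scales $r',2r',\dots,r/2$, which moves the date back by at most $C_1r$ in all.

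For (d), if one of the clean trimmings is $P\cap(P-\sigma_vv)$, it contains the original chain. Otherwise the clean trimmings are the sets $P\cap(P+\sigma_vv)$. By (3) and alternative (ii), one of these contains the $2r$-chain. Either case is a contradiction. QED

The main step is to strengthen part (d): given enough time, a single clean trimming suffices. Put $\Theta(r)=\lceil e^{\sqrt r}\rceil$.

LEMMA 6. *For each $\gamma>1$, the following holds at all sufficiently large scales $r$. Let $P$ have sides in $[C_2r,r^\gamma]$. Let $U\subset V$ be nonempty, and for each $v\in U$ let $P_v$ be a trimming of $P$ in direction $v$. Let $I=[t,t+\Theta(r)]$, with $t\ge1$ an integer.*

*There is an event of probability at least $1-\exp(-r^{2/3})$, determined by the meetings within $r^2$ of $P$ during $I$, with the following property. If there is no lapse in that region during $I$, and every $P_v$ is $r$-clean on $I$, then $P$ is $r$-clean on the last $C_1r$ rounds of $I$.*

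*Proof.* The proof is by downward induction on $|U|$, for all $\gamma$ at once. The probability that $P$ is not calm at scale $r$ on $I$ is at most $Cr^{\gamma d}\Theta(r)e^{-cr}$. The case $U=V$ therefore follows from Lemma 5(d).

Let $U\ne V$, and let $r'$ be the largest scale not exceeding $r^{1/(13d)}$. Regard $P$ as the image of the box $\prod_v[0,L_v]$. Choose a corner of this box whose $v$th coordinate, for each $v\in U$, is the endpoint removed in forming $P_v$.

Let $P^0$ be the image of the cube of side $C_2r'$ at that corner. Lengthening one side by one unit at a time gives zonotopes

$$P^0\subset P^1\subset\dots\subset P^j=P,\qquad j\le|V|r^\gamma.$$

Each $P^i$ is a trimming of $P^{i+1}$ at the end away from the corner. For $v\in U$, the trimming of $P^i$ in direction $v$ at the corner end is contained in $P_v$.

Let $\Lambda$ be a connected set of at most $C(r')^{2d}$ players that contains everyone within $(r')^2$ of $P^0$ and extends only a bounded distance further. Such a set exists because $V$ generates $\mathbb Z^d$. Fix $v_0\in U$, and designate $2r'$ consecutive disjoint pairs of neighbors along a line in direction $v_0$ inside $P^0\cap P_{v_0}$.

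A *trial* has three consecutive phases. I describe an event for each phase and its consequences under the hypotheses of the lemma.

*Phase 1* lasts $2C_1r$ rounds. Require $P$ to be calm at all scales from $r'$ to $r$. By Lemma 5(c), $P_{v_0}$ is $r'$-clean at the end of the phase. Some designated pair then has no defect, since otherwise one defect from each pair would form a chain of diameter at least $r'$.

*Phase 2* lasts one round. Require the event of Lemma 2. It has probability at least $\exp(-C(r')^{4d})\ge\exp(-r^{1/3})$, and it leaves all of $\Lambda$ convinced.

*Phase 3* consists of a pause of $2C_1r$ rounds, then $j$ steps of $\Theta(r')$ rounds each, and finally $(C_1+2)r$ further rounds. Require $P$ to be calm on this phase at all scales from $r'$ to $r$. Require also that no sequence of meetings lead from outside $\Lambda$ to $P^0$ during its first $C_1r'$ rounds.

Then $P^0$ has no defects during those rounds, and by Lemma 5(b) it is $r'$-clean for the whole phase. By Lemma 5(c), every $P_v$ is $r'$-clean from the end of the pause onward. Consider the step from $P^i$ to $P^{i+1}$, which lengthens some side $v'$.

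- If $v'\in U$, both trimmings of $P^{i+1}$ in direction $v'$ are $r'$-clean, and Lemma 5(a) applies.
- If $v'\notin U$, then $P^{i+1}$ has an $r'$-clean trimming in each direction of $U\cup\{v'\}$. Require the event supplied for this step by the induction hypothesis, at scale $r'$ and with exponent $14d\gamma$.

In either case $P^{i+1}$ is $r'$-clean on the last $C_1r'$ rounds of the step, and by Lemma 5(b) it remains so for the rest of the phase. Thus $P$ is $r'$-clean on the last $(C_1+2)r$ rounds. An $r$-chain contains an $r'$-chain dated at most $2r$ earlier, so $P$ is $r$-clean on the last $C_1r$ rounds of the trial.

It remains to estimate probabilities. The requirements of Phases 1 and 3 fail with probability at most

$$r^{O(1)}\left[\Theta(r')e^{-cr'}+\exp\big(-(r')^{2/3}\big)\right]+o(1)=o(1).$$

The $o(1)$ term on the left comes from (2): crossing distance $(r')^2$ in $C_1r'$ rounds has probability smaller than any power of $1/r$.

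The three phases depend on disjoint intervals of meetings. A trial therefore succeeds with probability at least $\frac14\exp(-r^{1/3})$. It lasts at most $\exp(r^{1/3})$ rounds, so $I$ has room for $\lfloor\exp(\sqrt r-r^{1/3})\rfloor$ independent trials. For large $r$, the probability that all of them fail is less than $e^{-r}$.

Take the event that some trial succeeds and that $P$ is calm at scale $r$ on $I$. It has the required probability, and Lemma 5(b) carries cleanliness from the successful trial to the end of $I$. QED

### A.4. *Proofs of the Main Propositions*

*Proof of Proposition 1.* The proof constructs a barrier in space-time that no chain of defects can cross.

*Step 1: spreading to adjacent cells.* Fix a large scale $r$. Partition each coordinate into intervals with lengths in $[r^2,2r^2)$, and call their products *cells*. Cells are adjacent if their intervals are equal or adjacent in every coordinate.

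Each cell $u$ contains a zonotope with sides $C_2r$. For a suitable $C_3$, at most $C_3r^2$ unit lengthenings turn it into a zonotope that contains the $3r$-neighborhood of $u$ and of all adjacent cells. Divide time into *epochs* of $H=C_3r^2\Theta(r)$ rounds, numbered from zero. Call a cell *pure* in an epoch if it has no defect during that epoch.

For $e\ge1$, let $G(u,e)$ be the following event. The large zonotope is calm at scale $r$ during epochs $e,\dots,e+6$, and the events of Lemma 6, with $|U|=1$ and $\gamma=3$, hold for the successive lengthenings during epoch $e+1$. This event fails with probability at most

$$Cr^2\exp(-r^{2/3})+Cr^{2d}He^{-cr},$$

which tends to zero as $r\to\infty$. It depends only on these seven epochs and on cells within a bounded distance of $u$, where the bound does not depend on $r$.

Suppose that $G(u,e)$ holds and that there is no lapse in that region during those epochs. I claim that

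$$u\text{ pure in epoch }e\ \Longrightarrow\ u\text{ and all adjacent cells pure in epochs }e+2,\dots,e+6. \tag{4}$$

By Lemmas 5(b) and 6, the large zonotope is $r$-clean during the latter epochs. By Lemma 1(a), a defect in one of the named cells would be the latest point of an $r$-chain in that zonotope. This proves (4).

*Step 2: the barrier.* Let $o$ be the rational player's cell, and let $\|u\|$ be the graph distance from $o$ to $u$. Fix $e_0\ge1$, and call $(u,h)$ good if $G(u,e_0+3\|u\|+h)$ holds. These events have bounded dependence, so Lemma 3 applies if $r$ is large. Put

$$e(u)=e_0+3\|u\|+F(u).$$

Say that there is a *launch* at $e_0$ if three conditions hold.

- In the round before epoch $e_0$, the event of Lemma 2 occurs for a fixed finite connected set $\Lambda$ containing everyone within $H^2$ of $o$.
- During epoch $e_0$, no sequence of meetings leads from outside $\Lambda$ into $o$.
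- $F(o)=0$.

For large $r$, the second condition has probability at least $3/4$, by (2). The third has probability at least $1/2$. Both are determined by meetings later than those in the first. Now fix $r$. A launch has probability at least some $q>0$, independent of $n$ and $e_0$.

Suppose that there is a launch and that there is no lapse until the end of epoch $e_0+C$, where $C\ge7$ is a large constant. Since $F(u)\le\|u\|$, we have

$$e(u)\le e_0+4\|u\|. \tag{5}$$

Only cells at bounded distance from $o$ have the rational player in their region. Thus (4) is valid for every pair $(u,e(u))$, whatever he does later.

The cell $o$ is pure in epoch $e(o)$. Every other cell $u$ has an adjacent cell $u'$ closer to $o$, and $2\le e(u)-e(u')\le4$. By (4) and induction on $\|u\|$, every $u$ is pure in epoch $e(u)$, and therefore in epochs $e(u)+2,\dots,e(u)+6$.

Call a defect in cell $u$ *late* if its epoch is at least $e(u)+2$. Its epoch is then at least $e(u)+7$. One step of a chain changes the difference between the current epoch and $e(\text{current cell})$ by at most five. Consequently,

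$$\text{a chain of defects containing a late defect contains only late defects.} \tag{6}$$

If there are no lapses at all, Lemma 1(a) and (6) show that there are no late defects. By (5), every learner $x$ then follows $S$ after time $(e_0+7)H+C|x|$.

*Step 3: the time of a launch.* Fix $h\ge1$, and replace the condition $F(o)=0$ by the larger local event in Lemma 3. The resulting event has probability at least $q$, exceeds the launch event by probability at most $2^{-h}$, and depends only on epochs $e_0-1,\dots,e_0+4h+6$.

Try $h$ values of $e_0$ spaced $4h+8$ apart. The probability of no launch among them is at most

$$(1-q)^h+h2^{-h}.$$

If $e_0$ is the first launch, then $\tau=(e_0+7)H$ therefore satisfies $\operatorname{Prob}\{\tau>t\}\le Ce^{-c\sqrt t}$.

These constructions require $n$ to exceed a constant. For each of the finitely many smaller tori, apply Lemma 2 to the whole population in successive rounds. QED

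*Proof of Proposition 2.* By enlarging $C$, we may assume that $n$ and $R$ exceed any given constant.

For part 1, prefix to the play two rounds in which everyone uses $S$, and call every defect late. For part 2, the preceding proof gives a launch with $(e_0+C+1)H\le T$, except with probability $Ce^{-c\sqrt T}$. If there is no lapse in $[0,T]$, then (6) holds, and by (5) any defect at time $t$ with $|x|\le c(t-T)$ is late.

In both cases (6) holds, and no late defect occurs before time 1. It remains to bound the probability of a late defect at time $t$ with $|x|\ge R$.

Let $(x,s)$ be a late defect with $C\le|x|\le c_0n$, where $c_0$ is small enough that the construction below does not wrap around the torus. Let $r_x$ be the scale in $(|x|/16,|x|/8]$. The chain in Lemma 1(a) must end at a lapse, so $(x,s)$ is the latest point of an $r_x$-chain.

Choose an orientation with $x\cdot\sigma_vv\ge0$ for all $v$, and suppose that $E(x,\lceil s\rceil,r_x)$ holds. Every position on the chain of Lemma 4 has positive inner product with $x$, so the chain misses the rational player. By (6) it does not reach a time before 1. Alternative (ii) thus gives a late defect $(x',s')$ with

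$$|x'|\ge2|x|,\qquad s-C_1|x|\le s'\le s-1. \tag{7}$$

Now require $E(x,j,r_x)$ for all $x$ with $R\le|x|\le c_0n$ and all integers $j\in[t-C_1|x|,t+1]$. This fails with probability at most

$$\sum_{|x|\ge R}C|x|e^{-c|x|}\le C'e^{-c'R}.$$

If it holds, (7) can be iterated from any late defect at time $t$ with $|x|\ge R$, as long as the distance is at most $c_0n$. The distances at least double, so the total time elapsed never exceeds $C_1$ times the current distance. If $n=\infty$, the iteration never ends and the times become negative, which is impossible. If $n<\infty$, we obtain a late defect beyond distance $c_0n$ at some time up to $t$.

To exclude this, require also $E(x,j,r_x)$ for $c_0n/2<|x|\le c_0n$ and $0\le j\le t+1$. This fails with probability at most $Cte^{-cn}$. A late defect beyond distance $c_0n$ is joined to a lapse by a chain with nonincreasing times, and that chain passes through this annulus. Applying (7) there gives another late defect beyond distance $c_0n$, at least one round earlier. Repeating the argument again makes the times negative.

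Adding the exceptional probabilities, and converting rounds back to periods, proves both parts. QED
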